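\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\te}{\tilde e}
\newcommand{\bc}{\bar c}
\newcommand{\uv}{\mathbf u}

\title{Existence and non-existence of growth-optimal portfolios\\ under fixed plus proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

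\begin{document}
\maketitle

\begin{abstract}
We consider the long-run growth rate of a long-only portfolio in a discrete-time market with Markovian factors, when each transaction incurs proportional costs and a constant fee. Palczewski and Stettner obtained an optimal Markovian strategy under Feller, uniform ergodicity and large deviations assumptions, provided that the worst one-period return outweighs, on average, the worst proportional cost. We assume positive Harris recurrence and a first-moment condition on the log-returns. Let $\lambda$ be the optimal rate without the fee. Suppose either that $\lambda>0$ and one asset price is unbounded along the visits of the factors to each set of positive invariant measure, or that $\lambda\le0$ and the fee is positive. Then one stationary Markovian strategy is pathwise optimal from every initial state, and the value has an explicit form. This strategy is also optimal in expectation if the initial portfolio can pay the fee. Some restriction on the market is unavoidable. With a positive fee, cash at zero interest and one stock with i.i.d.\ gross returns $\zeta$, an investor who can pay the fee has no strategy optimal in expectation exactly when $\EE\ln\zeta<0<\ln\EE\zeta$.
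\end{abstract}

\noindent\textbf{Keywords:} growth rate, fixed transaction costs, Markovian strategy, pathwise optimality, Harris recurrence, vanishing discount

\section{Introduction}

The growth-rate criterion of Kelly \cite{Kelly}, developed for ergodic markets by Algoet and Cover \cite{AC}, has been studied at length under costs that scale with the portfolio. Proportional costs are treated in continuous time in \cite{TKA,AST} and in discrete time in \cite{GV,BET}. The recent papers \cite{PiS,JS} solve risk-sensitive versions of the problem for independent returns under weak assumptions. A fee equal to a fixed fraction of wealth is considered in \cite{MP,CIL}. A constant fee behaves differently. It is negligible for a rich investor, but it may prevent a poor one from ever trading again. Work on constant fees, such as \cite{AMS,BC}, mostly concerns discounted or finite-horizon utility.

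This paper deals with the maximization of
\begin{equation}\label{eq:J0}
J(\Pi)=\liminf_{T\to\infty}\frac1T\,\EE\ln X^\Pi(T),
\end{equation}
where $X^\Pi$ is the wealth of a strategy $\Pi$ that pays proportional costs and a fee $C$ at each transaction. The closest earlier result, and to our knowledge the most general one, is the main theorem of Palczewski and Stettner \cite{PS} (see also \cite{PS07}). It gives an optimal Markovian strategy whose rate equals the optimal rate $\lambda$ for $C=0$, whatever the initial state. It has six assumptions: the Feller property (A1), boundedness and continuity of expected log-returns (A2), uniform ergodicity of the factors (A3), a Donsker--Varadhan condition (A4), continuity of returns together with a positive lower bound on them (A5), and a growth condition (A6). The last one requires the stationary mean of $\ln\min_i\zeta^i$, where $\zeta^i$ are the one-period gross returns, to exceed a bound on the logarithmic loss in one transaction. Under (A6) even the worst strategy grows exponentially when there is no fee. The condition fails as soon as the market contains cash at zero interest or a declining asset.

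We replace (A1)--(A5) by positive Harris recurrence and a first-moment condition, and we examine what remains true without (A6). Call an asset \emph{recovering} if its price is unbounded along the visits of the factors to every set of positive invariant measure. Every asset with a positive growth rate is recovering, and so is an asset whose log-price is a non-degenerate centred random walk. The results are as follows.

\begin{enumerate}
\item Suppose that $\lambda>0$ and \emph{one} asset is recovering, or that $\lambda\le0$ and $C>0$. Then a single stationary Markovian strategy is pathwise optimal from all initial states, and the value of \eqref{eq:J0} is explicit (Theorem~\ref{thm:main}). The strategy maximizes \eqref{eq:J0} if the initial portfolio can pay the fee. In the first case it also does so if the portfolio contains a recovering asset. This includes the theorem of \cite{PS}, in whose setting all assets are recovering.
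\item For $C>0$, uniformly ergodic factors and bounded conditional first moments, (A6) can be replaced by a condition that is necessary and sufficient for the conclusion of \cite{PS} (Corollary~\ref{cor:iff}).
\item For $C>0$ there is a class of i.i.d.\ markets with $\lambda>0$ and no recovering asset in which no strategy, Markovian or not, maximizes \eqref{eq:J0} from any portfolio that can pay the fee (Theorem~\ref{thm:non}). Some of these markets satisfy (A1)--(A5). For cash at zero interest and one i.i.d.\ stock, the hypothesis in item 1 is necessary and sufficient for existence from such portfolios (Corollary~\ref{cor:two}).
\item If one asset has a positive growth rate, Harris recurrence can be weakened to ergodicity, for almost every initial state of the factors (Theorem~\ref{thm:erg}).
\end{enumerate}
We do not classify all markets with $\lambda>0$ and no recovering asset. For these we show in general only that the value tends to $\lambda$ as the initial wealth grows.

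The proof in \cite{PS} derives an average-reward Bellman inequality from a bound on the loss caused by the fee, and that bound rests on (A6). We use no such inequality. Our investor nearly solves a discounted problem without the fee, with a discount factor that increases slowly with her current wealth. The idea of tying the discount factor to accumulated payoff is due to Mertens and Neyman \cite{MN}; discount factors that vary with calendar time were applied to proportional costs by Gy\"orfi and Vajda \cite{GV}. An optimal stopping problem then determines when the investor should suspend trading and wait for her wealth to recover. Discounting is used there to enforce progress, a device familiar from gambling theory \cite{DS,Orn}. For $\lambda\le0$ we adapt a counting argument that goes back to Kesten \cite{Kesten}.

Section~\ref{sec:prel} describes the market and the costs. Section~\ref{sec:ass} contains the assumptions and compares them with those of \cite{PS}. Section~\ref{sec:disc} develops the estimates, and Section~\ref{sec:main} proves the existence and non-existence results. Section~\ref{sec:ext} treats ergodic factors and other cost structures. Two technical lemmas are proved in the Appendix.

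\section{Preliminaries}\label{sec:prel}

The factor process $(Z(t))_{t\ge0}$ takes values in a Polish space $E$. The gross returns of $d$ assets form a vector $\zeta(t)\in(0,\infty)^d$, $t\ge1$. Let $\cF_t$ be generated by $Z(0),\dots,Z(t)$ and $\zeta(1),\dots,\zeta(t)$. We assume that the law of $(Z(t+1),\zeta(t+1))$ given $\cF_t$ is a fixed Borel kernel evaluated at $Z(t)$. This covers the model $\zeta(t)=\zeta(Z(t),\xi(t))$ of \cite{PS}, with i.i.d.\ noise $\xi(t)$. The transition operator of $Z$ is denoted by $P$.

We work on the canonical space of paths $(Z(t),\zeta(t+1))_{t\ge0}$ with the shift $\theta$. We write $\PP^z$, or $\PP^\vartheta$, when $Z(0)=z$, or $Z(0)$ has law $\vartheta$. Prices are normalized so that $S^i(t)=\zeta^i(1)\cdots\zeta^i(t)$. Juxtaposition of vectors means the coordinatewise product, a dot means the scalar product, and $\uv_1,\dots,\uv_d$ are the unit vectors.

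A portfolio is a vector $y\in\cY=[0,\infty)^d\setminus\{0\}$ of the amounts held in the assets. Its wealth is $|y|=\sum_iy^i$, and its proportions $y/|y|$ lie in the unit simplex $\cS$. Fix a fee $C\ge0$ and cost rates $c^1_i,c^2_i\in[0,1)$, and let $\bc$ be the largest rate. Apart from the fee, a change of the portfolio by $u\in\mathbb R^d$ requires the amount
\[
\varphi(u)=\sum_{i=1}^d\big(u^i+c^1_i(u^i)^++c^2_i(u^i)^-\big).
\]
The function $\varphi$ is convex and positively homogeneous, hence subadditive, and
\begin{equation}\label{eq:phi}
\varphi(u)\ge\sum_iu^i,\qquad (1-\bc)|w|\le\varphi(u+w)-\varphi(u)\le(1+\bc)|w|\quad\text{for }w\in\cY .
\end{equation}
The liquidation value of $y$ is $L(y)=-\varphi(-y)=\sum_i(1-c^2_i)y^i$.

A \emph{strategy} $\Pi$ from $y$ is an adapted $\cY$-valued process $(Y(t))$ with the following property. If $Y_-(0)=y$ and $Y_-(t+1)=Y(t)\zeta(t+1)$, then at each $t$ either $Y(t)=Y_-(t)$, or a \emph{transaction} takes place and
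\begin{equation}\label{eq:sf}
\varphi\big(Y(t)-Y_-(t)\big)+C\le0 .
\end{equation}
The wealth and the proportions before and after time $t$ are denoted by $X_-(t),\pi_-(t)$ and $X(t),\pi(t)$. Thus $\pi_-(t+1)=\pi(t)\diamond\zeta(t+1)$, where $\pi\diamond\zeta=\pi\zeta/(\pi\cdot\zeta)$. We put
\[
J^{y,z}(\Pi)=\liminf_{T\to\infty}\frac1T\,\EE^z\ln X_-(T),\qquad V(y,z)=\sup_\Pi J^{y,z}(\Pi),
\]
and call $\Pi$ \emph{optimal} if it attains $V(y,z)$.

In \cite{PS} equality is required in \eqref{eq:sf}. This makes no difference. By \eqref{eq:phi}, investing every surplus in the first asset turns a strategy into one with equality and with no smaller holdings. Two further operations preserve \eqref{eq:sf}: adding a buy-and-hold position to a strategy, and merging two simultaneous transactions into one.

Let $\kappa=(1-\bc)/(1+\bc)$ and $K=\ln(2/\kappa)$. The following lemma describes the factor by which a transaction reduces wealth; compare \cite{PS}.

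\begin{lemma}\label{lem:e}
Let $y=x\pi_-$ with $x>0$ and $\pi_-\in\cS$. A transaction from $y$ requires $L(y)>C$. If $L(y)>C$ and $\pi\in\cS$, there is a unique $e=e(\pi_-,\pi,x)>0$ with $\varphi(ex\pi-y)=-C$, and a transaction to the proportions $\pi$ leaves wealth at most $ex$. The solution $\te=\te(\pi_-,\pi)$ for $C=0$ is continuous, satisfies $\kappa\le\te\le1$ and $\te(\pi,\pi)=1$, and
\[
e\ge\kappa\Big(1-\frac C{L(y)}\Big),\qquad \frac C{2x}\le\te-e\le\frac C{(1-\bc)x}.
\]
\end{lemma}

\begin{proof}
The function $f(s)=\varphi(s\pi-\pi_-)$, $s\ge0$, has difference quotients in $[1-\bc,1+\bc]$. Moreover, $f(0)=-L(\pi_-)\le-(1-\bc)$ and $f(1)\ge0$. The numbers $e$ and $\te$ solve $f=-C/x$ and $f=0$, which gives all the bounds. Continuity follows from the Lipschitz property of $\varphi$ and the lower bound on the difference quotients.
\end{proof}

Given $\pi_-(0)\in\cS$ and an adapted $\cS$-valued process $(\pi(t))$, the associated \emph{fee-free wealth} is
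\[
W(T)=\prod_{t<T}\te\big(\pi_-(t),\pi(t)\big)\,\pi(t)\cdot\zeta(t+1).
\]
It is the wealth of a strategy for $C=0$ with unit initial capital. By Lemma~\ref{lem:e}, every strategy from $y$, for any $C\ge0$, satisfies
\begin{equation}\label{eq:XW}
X_-(T)\le|y|\,W(T),
\end{equation}
where $W$ is the fee-free wealth with the same proportions.

\section{Assumptions and basic properties of the price process}\label{sec:ass}

Let $\ell(t)=\max_i|\ln\zeta^i(t)|$ and $m(z)=\EE^z\ell(1)$. Everywhere except in Theorem~\ref{thm:erg} we assume the following.

\begin{description}
\item[(H1)] There is a probability measure $\vartheta$ on $E$ such that, for every $z$,
\[
\sup_{B\text{ Borel}}\Big|\frac1T\sum_{t<T}P^t(z,B)-\vartheta(B)\Big|\to0 .
\]
\item[(H2)] $\vartheta(m)<\infty$, and $\frac1T\sum_{t<T}P^tm(z)\to\vartheta(m)$ for every $z$.
\end{description}

\begin{lemma}\label{lem:erg}
\begin{itemize}
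\item[i)] The measure $\vartheta$ is invariant. A shift-invariant event has the same probability, $0$ or $1$, under $\PP^\vartheta$ and under all $\PP^z$.
\item[ii)] If $f$ is a real-valued Borel function of the path and $\EE^\vartheta|f|<\infty$, then $\frac1T\sum_{t<T}f\circ\theta^t\to\EE^\vartheta f$, $\PP^z$-a.s.\ for every $z$.
\item[iii)] For every $z$, the number $m^*(z)=\sup_T\frac1T\sum_{t<T}P^tm(z)$ is finite, and $\frac1T\sum_{t=1}^T\ell(t)$ converges in $L^1(\PP^z)$.
\end{itemize}
\end{lemma}

\begin{proof}
For bounded $g$, the Ces\`aro averages of $P^tg$ and $P^tPg$ have the same limit, so $\vartheta$ is invariant. If $A$ is shift-invariant, then $g(z)=\PP^z(A)$ satisfies $Pg=g$, so $g$ is constant by (H1). L\'evy's zero-one law gives $g(Z(t))\to1_A$, so the constant is $0$ or $1$. Statement ii) follows from Birkhoff's theorem and i), because the convergence in question is an invariant event. Statement iii) follows from (H2), ii) and Scheff\'e's lemma.
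\end{proof}

In particular $\frac1T\ln S^i(T)\to\mu_i:=\EE^\vartheta\ln\zeta^i(1)$ almost surely. We write
\[
\mu^*=\max_i\mu_i,\qquad\mu(y)=\max\{\mu_i:\ y^i>0\}.
\]
An investor who starts from $y$ and never trades has the growth rate $\mu(y)$.

\begin{definition}
Asset $i$ is \emph{recovering} if $\sup\{S^i(t):Z(t)\in B\}=\infty$ a.s.\ for every Borel set $B$ with $\vartheta(B)>0$.
\end{definition}

This event is invariant, so the initial law plays no role. Recall the uniform ergodicity condition of \cite{PS}:
\begin{description}
\item[(A3)] $\sup_{z,z',B}\big(P^n(z,B)-P^n(z',B)\big)<1$ for some $n\ge1$.
\end{description}
It implies that $P^t(z,\cdot)\to\vartheta$ in total variation, uniformly in $z$.

\begin{lemma}\label{lem:rec}
If $\mu_i>0$, then asset $i$ is recovering. If (A3) holds and $m$ is bounded, then asset $i$ is recovering if and only if $\sup_tS^i(t)=\infty$ a.s.
\end{lemma}

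\begin{proof}
The first claim follows from Lemma~\ref{lem:erg} ii). For the second, only sufficiency needs an argument. Let $\vartheta(B)>0$. Choose $n$ and $b$ such that, for all $z$, we have $P^n(z,B)\ge\vartheta(B)/2$ and $\PP^z\{\ell(1)+\dots+\ell(n)>b\}\le\vartheta(B)/4$. The strong Markov property at the first passage of $S^i$ above $k$ gives
\[
\PP^z\big\{\sup\{S^i(t):Z(t)\in B\}\ge k\exp(-b)\big\}\ge\vartheta(B)/4 .
\]
Let $k\to\infty$ and apply Lemma~\ref{lem:erg} i).
\end{proof}

We add three comments on the assumptions.

(1) Every positive Harris recurrent chain, periodic or not, satisfies (H1); see \cite[Chapter 13]{MT}. No continuity is required. If $m$ is bounded, then (H2) follows from (H1).

(2) The assumptions of \cite{PS} imply ours. Condition (A3) gives (H1). By (A5) the log-returns are bounded below, and by (A2) their conditional means are bounded, so $m$ is bounded. Finally, (A6) gives $\mu_i>0$ for every $i$.

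(3) For i.i.d.\ returns we take $E$ to be a single point. The assumptions then reduce to $\EE\ell(1)<\infty$. By the Chung--Fuchs theorem, asset $i$ is recovering exactly when $\mu_i\ge0$ and $\PP\{\zeta^i(1)\ne1\}>0$.

\section{Discounted functionals and estimates}\label{sec:disc}

Let $h(\pi,z)=\EE^z\ln\pi\cdot\zeta(1)$. This function is continuous in $\pi$, and $|h|\le m$. For $f:\cS\times E\to\mathbb R$ write $\|f\|(z)=\sup_\pi|f(\pi,z)|$. Let $\cC$ be the class of Borel functions $f$ that are continuous in $\pi$ and satisfy $P^t\|f\|(z)<\infty$ for all $t\ge0$ and all $z$. For $\beta\in(0,1]$ the Bellman operator of the problem without the fee is
\[
\cT_\beta f(\pi_-,z)=\max_{\pi\in\cS}\Big\{\ln\te(\pi_-,\pi)+h(\pi,z)+\beta\,\EE^zf\big(\pi\diamond\zeta(1),Z(1)\big)\Big\}.
\]
It is monotone and satisfies $\|\cT_\beta f\|\le m+\beta P\|f\|$. By dominated convergence it maps $\cC$ into $\cC$. If $g\in\cC$ depends on $z$ only, then $\cT_\beta(f+g)=\cT_\beta f+\beta Pg$.

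Put $a_n=\cT_1^n0$ and $\bar a_n(z)=\max_\pi a_n(\pi,z)$. By induction on $n$, every fee-free wealth satisfies
\begin{equation}\label{eq:dp}
\EE\big[\ln W(t+n)-\ln W(t)\mid\cF_t\big]\le a_n\big(\pi_-(t),Z(t)\big).
\end{equation}
The maxima defining $a_1,a_2,\dots$ have Borel selectors \cite{BP}, and these give a Markovian strategy with equality in \eqref{eq:dp}. Since $\bar a_{n+k}\le\bar a_n+P^n\bar a_k$, the limit
\[
\lambda=\lim_{n\to\infty}\frac{\vartheta(\bar a_n)}n=\inf_n\frac{\vartheta(\bar a_n)}n
\]
exists. It is the optimal growth rate without the fee, and $\mu^*\le\lambda\le\vartheta(m)$.

\subsection{Technical estimates}

The next two lemmas are proved in the Appendix. The oscillation and equicontinuity bounds in the first one are standard for proportional costs; compare \cite[Lemma 3.4]{PiS}.

\begin{lemma}\label{lem:disc}
For $\beta\in(0,1)$ there is $v_\beta\in\cC$ with $v_\beta=\cT_\beta v_\beta$ such that the following holds. Let
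\[
G_\beta(\pi_-,\pi,z)=\ln\te(\pi_-,\pi)+h(\pi,z)+\beta\,\EE^zv_\beta\big(\pi\diamond\zeta(1),Z(1)\big).
\]
Then, for every $z$:
\begin{itemize}
\item[i)] the oscillations of $a_n(\cdot,z)$ and $v_\beta(\cdot,z)$ are at most $K$, and that of $G_\beta(\pi_-,\cdot,z)$ is at most $2K+2m(z)$;
\item[ii)] the functions $G_\beta(\pi_-,\cdot,z)$, $\beta\in(0,1)$, $\pi_-\in\cS$, are equicontinuous;
\item[iii)] $\|\cT_\beta^n0-a_n\|(z)\to0$ as $\beta\uparrow1$, and for $0<\alpha<\beta<1$
\[
|G_\beta(\pi_-,\pi,z)-G_\alpha(\pi_-,\pi,z)|\le\frac{2m^*(z)(\beta-\alpha)}{(1-\beta)^2}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:lln}
Let $\PP$ be $\PP^\vartheta$ or one of the measures $\PP^z$. For $n\ge1$ and $\delta,\eta>0$ there is a constant $b$ with the following property. If $U$ is adapted, $U(0)=0$ and $|U(t)-U(t-1)|\le K+\ell(t)$, then with probability at least $1-\eta$
\[
\Big|U(T)-\frac1n\sum_{t<T}\EE\big[U(t+n)-U(t)\mid\cF_t\big]\Big|\le b+\delta T\qquad\text{for all }T\ge0 .
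\]
\end{lemma}

It is important that $b$ does not depend on $U$.

\begin{corollary}\label{cor:up}
Let $\PP$ be as in Lemma~\ref{lem:lln}. For $\delta,\eta>0$ there is $b$ such that every fee-free wealth satisfies, with probability at least $1-\eta$,
\[
\ln W(T)-\ln W(s)\le\lambda(T-s)+\delta T+b\qquad\text{for all }0\le s\le T .
\]
In particular, every strategy satisfies $\limsup_T\frac1T\ln X_-(T)\le\lambda$ a.s.
\end{corollary}

\begin{proof}
Choose $n$ with $\vartheta(\bar a_n)\le n(\lambda+\delta)$. By Lemma~\ref{lem:erg} ii), if $b$ is large, then with probability at least $1-\eta$ the sum $\frac1n\sum_{t<T}\bar a_n(Z(t))$ differs from $T\vartheta(\bar a_n)/n$ by at most $b+\delta T$ for all $T$. Apply this and Lemma~\ref{lem:lln}, with $U=\ln W$, at the times $s$ and $T$. Together with \eqref{eq:dp} this gives the bound $\lambda(T-s)+5\delta T+4b$ with probability at least $1-2\eta$. Renaming the constants proves the first claim. The second follows from \eqref{eq:XW}.
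\end{proof}

\subsection{A discount factor that depends on wealth}

Let $x_*=\max\{3,d^2,2C/(1-\bc)\}$. For $x\ge x_*$ put
\[
\beta(x)=1-\frac1{\sqrt{\ln x}},\qquad \cS_x=\big\{\pi\in\cS:\ \lfloor\sqrt x\rfloor\,\pi^i\in\{1,2,\dots\}\text{ for all }i\big\}.
\]
The sets $\cS_x$ are finite and non-empty, and they become dense in $\cS$ as $x\to\infty$. For $y=x\pi_-$ let $p^0(y,z)$ be the lexicographically first maximizer of $G_{\beta(x)}(\pi_-,\cdot,z)$ on $\cS_x$. The function $p^0$ is Borel.

Fix any Borel function $M:E\to[x_*,\infty)$. The \emph{reference strategy} $\Pi^0$ does nothing when $X_-(t)<M(Z(t))$. Otherwise it trades to the proportions $p^0(Y_-(t),Z(t))$, with equality in \eqref{eq:sf}. By Lemma~\ref{lem:e}, such a transaction is possible and satisfies
\begin{equation}\label{eq:floor}
X(t)\ge\exp(-K)X_-(t),\qquad Y^i(t)\ge\exp(-K)\sqrt{X_-(t)}\quad\text{for all }i .
\end{equation}
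Under $\Pi^0$ the pair $(Y_-(t),Z(t))$ is a time-homogeneous Markov chain. For $\Pi^0$ started from $y$, define the Borel functions
\[
A_n(y,z)=\EE^z\ln\frac{X_-(n)}{|y|},\qquad\Psi(y,z)=\PP^z\{X_-(t)\to\infty\}.
\]

\begin{lemma}\label{lem:block}
For all $n$ and $z$ we have $\liminf_{|y|\to\infty}A_n(y,z)\ge\bar a_n(z)-2K$.
\end{lemma}

\begin{proof}
Let $y=x\pi_-$ run through a sequence with $x\to\infty$. Put $\beta=\beta(x)$, $r_t=\ln(X_-(t+1)/X_-(t))$ and
\[
\Delta_t=v_\beta\big(\pi_-(t),Z(t)\big)-G_\beta\big(\pi_-(t),\pi(t),Z(t)\big)+\ln\frac{\te(\pi_-(t),\pi(t))X_-(t)}{X(t)} .
\]
Then $|r_t|\le K+\ell(t+1)$ and $0\le\Delta_t\le3K+2m(Z(t))$. Moreover,
\begin{equation}\label{eq:onestep}
\EE^z\big[r_t+\beta v_\beta\big(\pi_-(t+1),Z(t+1)\big)\mid\cF_t\big]=v_\beta\big(\pi_-(t),Z(t)\big)-\Delta_t .
\end{equation}

Fix $t<n$ and a path of the market. The quantity $|\ln X_-(t)-\ln x|$ stays bounded as $x\to\infty$. Hence, for large $x$, the strategy trades at $t$, using the discount factor $\alpha=\beta(X_-(t))$. With $u=\sqrt{\ln x}$ and $u'=\sqrt{\ln X_-(t)}$ we have
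\[
\frac{|\beta-\alpha|}{(1-\max(\alpha,\beta))^2}=|u-u'|\,\frac{\max(u,u')}{\min(u,u')}\to0 .
\]
By Lemma~\ref{lem:disc} iii), $G_\alpha-G_\beta\to0$ uniformly on $\cS\times\cS\times\{Z(t)\}$. By Lemma~\ref{lem:disc} ii), the error caused by maximizing over $\cS_{X_-(t)}$ instead of $\cS$ tends to zero. By Lemma~\ref{lem:e}, so does the logarithm in $\Delta_t$. Thus $\Delta_t\to0$, and $\EE^z\Delta_t\to0$ by dominated convergence.

Iteration of \eqref{eq:onestep} gives
\[
\sum_{t<n}\beta^t\EE^zr_t=v_\beta(\pi_-,z)-\beta^n\EE^zv_\beta\big(\pi_-(n),Z(n)\big)-o(1).
\]
Let $\underline v(z)=\min_\pi v_\beta(\pi,z)$. Then $v_\beta\le\underline v+K$ and $v_\beta=\cT^n_\beta v_\beta\ge\cT^n_\beta0+\beta^nP^n\underline v$. The right-hand side above is therefore at least
\[
\cT^n_\beta0(\pi_-,z)-K-o(1)\ge\bar a_n(z)-2K-o(1).
\]
The left-hand side equals $A_n(y,z)+o(1)$.
\end{proof}

We shall use a standard fact \cite[Chapter 7]{BS}. The infimum of a Borel function over one of its Polish-valued arguments is universally measurable. It therefore agrees with a Borel function outside a Borel $\vartheta$-null set.

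\begin{proposition}\label{prop:ref}
The reference strategy has the following properties.
\begin{itemize}
\item[i)] For all $(y,z)$ we have $\frac1T\ln X_-(T)\to\lambda$, $\PP^z$-a.s.\ on $\{X_-(t)\to\infty\}$.
\item[ii)] If $\lambda>0$, then for every $z$ we have $\Psi(y,z)\to1$ and $J^{y,z}(\Pi^0)\to\lambda$ as $|y|\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\delta>0$ and $n>2K/\delta$. The functions $\inf_{|y|\ge x}A_n(y,\cdot)$ increase with $x$ and are bounded in absolute value by $g=nK+\sum_{t<n}P^tm$. By Lemma~\ref{lem:block} and monotone convergence, the $\vartheta$-integral of one of them, say for $x=x_0$, exceeds $n(\lambda-\delta)$. Replacing it by $-g$ on a null set, we obtain a Borel function $\psi$ with
\[
\vartheta(\psi)>n(\lambda-\delta),\qquad A_n(y,z)\ge\psi(z)\quad\text{for }|y|\ge x_0,\ z\in E .
\]
Fix $z$ and $\eta>0$. By Lemmas~\ref{lem:erg} and~\ref{lem:lln} there is $b$, independent of $y$, such that with probability at least $1-\eta$, for all $T$,
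\[
\ln\frac{X_-(T)}{|y|}\ge\frac1n\sum_{t<T}A_n\big(Y_-(t),Z(t)\big)-b-\delta T,\qquad
\frac1n\sum_{t<T}\psi(Z(t))\ge(\lambda-\delta)T-b .
\]
If in addition $X_-(t)\to\infty$, then $\liminf\frac1T\ln X_-(T)\ge\lambda-2\delta$. Since $\delta$ and $\eta$ are arbitrary, i) follows from Corollary~\ref{cor:up}.

For ii) take $\delta=\lambda/3$ and $|y|\ge x_0\exp(2b)$. On the event above, induction on $T$ gives
\[
\ln X_-(T)\ge\ln|y|-2b+\lambda T/3\ge\ln x_0 .
\]
Hence $\Psi(y,z)\ge1-\eta$. Finally, $|\ln(X_-(T)/|y|)|\le\sum_{t\le T}(K+\ell(t))$. By Fatou's lemma and Lemma~\ref{lem:erg} iii),
\[
\lambda\ge J^{y,z}(\Pi^0)\ge\lambda\Psi(y,z)-(K+\vartheta(m))(1-\Psi(y,z)).\qedhere
\]
\end{proof}

\subsection{Markets without growth}

If $\lambda<0$, wealth tends to zero and trading has to stop. The next result shows that trading also stops when $\lambda=0$ and all assets decline.

\begin{proposition}\label{prop:stop}
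Let $C>0$, $\lambda\le0$ and $\mu^*<0$. Then every strategy, from every initial state, makes finitely many transactions almost surely.
\end{proposition}

\begin{proof}
Let $R_t=\sup_{u\ge t}\max_iS^i(u)/S^i(t)$. Then $R_t=R_0\circ\theta^t\ge1$, and $R_t<\infty$ a.s.\ because $\mu^*<0$. Let $D$ be the set of those $z$ for which some fee-free wealth satisfies $\PP^z\{W(t)R_t\to\infty\}>0$. Suppose that a strategy from $(y,z_0)$ trades infinitely often with positive probability.

\emph{Step 1: $D$ is not contained in a Borel $\vartheta$-null set.} Let $W$ be the fee-free wealth with the proportions of this strategy, and let $Q(t)=X_-(t)/W(t)$. By Lemma~\ref{lem:e}, $Q$ is non-increasing, and at a transaction time
\[
Q(t+1)\le Q(t)\Big(1-\frac C{2X_-(t)}\Big)=Q(t)-\frac C{2W(t)} .
\]
Thus the sum of $1/W(t)$ over transaction times is at most $2|y|/C$. If there are infinitely many such times, then $W\to\infty$ along them. If $u$ is the first transaction time with $u\ge t$, then $W(u)\le W(t)R_t$. Hence $\PP^{z_0}\{W(t)R_t\to\infty\}>0$.

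Suppose that $D\subseteq N$, where $N$ is Borel and $\vartheta(N)=0$. Given $\cF_s$, the process $W(s+\cdot)/W(s)$ is a fee-free wealth for the market started at $Z(s)$. So the event $\{W(t)R_t\to\infty\}$ has conditional probability zero on $\{Z(s)\notin N\}$. Almost surely $Z(s)\notin N$ for some $s$, which is a contradiction.

\emph{Step 2: comparison with finite-horizon optima.} Let $W^{k,\pi}(t)$, $0\le t\le k$, be the fee-free wealth of the Markovian strategy that attains $a_k(\pi,z)$. We claim that for every fee-free wealth $W$ and every $b>1$,
\begin{equation}\label{eq:num}
\PP^z\big\{W(t)\ge bW^{k,\pi}(t)\text{ for some }t\le k\big\}\le\frac{\ln2}{\ln(1+\kappa^2b)} .
\end{equation}
Let $\tau$ be the first such $t$. Let $W'$ be the fee-free wealth that starts from $\pi$, uses the proportions of $W$ before $\tau$, and uses those of $W^{k,\pi}$ from $\tau$ on. Each of the two switches costs at most a factor $\kappa$, so $W'(k)\ge\kappa^2bW^{k,\pi}(k)$ on $\{\tau\le k\}$. By convexity of $\varphi$, the average of the holdings behind $W'$ and $W^{k,\pi}$ is a strategy for $C=0$. By \eqref{eq:XW} and \eqref{eq:dp},
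\[
\EE^z\ln\frac{W'(k)+W^{k,\pi}(k)}2\le\EE^z\ln W^{k,\pi}(k).
\]
Hence $\EE^z\ln(1+W'(k)/W^{k,\pi}(k))\le\ln2$, and \eqref{eq:num} follows.

Let $B_n$ be the set of those $z$ for which, for all $k$ and $\pi$,
\[
\PP^z\big\{W^{k,\pi}(t)R_t\ge2R_0\text{ for all }n\le t\le k\big\}\ge1/n .
\]
This set is universally measurable. Let $z\in D$, and take $W$ with $\PP^z\{W(t)R_t\to\infty\}=3q>0$. Choose $b$ so that the bound in \eqref{eq:num} is at most $q$. Then choose $n\ge1/q$ so that, with probability at least $2q$, $W(t)R_t\ge2bR_0$ for all $t\ge n$. It follows that $z\in B_n$. Thus $D\subseteq\bigcup_nB_n$, and by Step 1 we can fix $n$ with $2\gamma:=\vartheta(B_n)/n>0$.

\emph{Step 3: counting.} We work under $\PP^\vartheta$, with $W^*=W^{T,\pi}$ for a fixed $\pi$. Call $s\in\{0,\dots,T-1\}$ favourable if
\[
W^*(t)R_t\ge2W^*(s)R_s\qquad\text{for all }s+n\le t\le T .
\]
By the Markov property, each $s$ is favourable with probability at least $2\gamma$. So with probability at least $\gamma$ there are at least $\gamma T$ favourable times. Keeping every $n$-th of those not exceeding $T-n$, we obtain favourable times $s_1<\dots<s_r$ that are at least $n$ apart, with $r\ge\gamma T/n-1$. Then
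\[
W^*(T)R_T\ge2^{\gamma T/n-1}\,W^*(s_1).
\]
Now apply Corollary~\ref{cor:up} with $\delta=\gamma\ln2/(2n)$. Since $\lambda\le0$ and $R_T$ has the law of $R_0$, there is $b$, independent of $T$, such that with probability at least $1-\gamma/2$
\[
\ln\big(W^*(T)R_T\big)-\ln W^*(s)\le\delta T+b\qquad\text{for all }s\le T .
\]
The two estimates are incompatible for large $T$.
\end{proof}

\section{Growth optimal portfolios}\label{sec:main}

For an initial portfolio $y$, let
\[
\sigma=\inf\{t\ge0:\ L(yS(t))>C\}
\]
be the first moment at which the fee can be paid. Define
\[
\Lambda=\begin{cases}\lambda,&\lambda>0,\\ \mu^*,&\lambda\le0,\end{cases}
\qquad\qquad
\Gamma=\Lambda\,1_{\sigma<\infty}+\mu(y)\,1_{\sigma=\infty}.
\]
If $\lambda>0$, we call the recovering assets \emph{good}. If $\lambda\le0$, we call asset $i$ \emph{good} when $\mu_i=\mu^*$. Note that $\Gamma=\Lambda$ a.s.\ if $L(y)>C$ or if $y$ contains a good asset.

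\begin{theorem}\label{thm:main}
Assume (H1), (H2) and one of the following conditions:
\begin{itemize}
\item[(a)] $\lambda>0$ and at least one asset is recovering;
\item[(b)] $\lambda\le0$ and $C>0$.
\end{itemize}
Then there are a Borel set $I\subseteq\cY\times E$ and a Borel function $p:I\to\cS$ with the following properties. Let $\Pi^*$ trade exactly when $(Y_-(t),Z(t))\in I$, to the proportions $p(Y_-(t),Z(t))$ and with equality in \eqref{eq:sf}. For every initial state $(y,z)$:
\begin{itemize}
\item[i)] for every strategy $\Pi$, $\PP^z$-almost surely,
\[
\limsup_{T\to\infty}\frac1T\ln X^\Pi_-(T)\le\Gamma=\lim_{T\to\infty}\frac1T\ln X^{\Pi^*}_-(T);
\]
\item[ii)] $V(y,z)=\Lambda\,\PP^z\{\sigma<\infty\}+\mu(y)\,\PP^z\{\sigma=\infty\}$;
\item[iii)] if $L(y)>C$ or $y$ contains a good asset, then $J^{y,z}(\Pi^*)=V(y,z)=\Lambda$.
\end{itemize}
\end{theorem}

Under the assumptions of \cite{PS} we have $\lambda\ge\mu^*>0$ and all assets are good, so iii) gives the theorem of that paper. In case (b) the strategy $\Pi^*$ trades at most once. The fee then lowers the rate from $\lambda$ to at most $\mu^*$, however rich the investor is. The restriction in iii) cannot be omitted; see Remark~\ref{rem:exc}.

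\begin{corollary}\label{cor:iff}
Let $C>0$, let (A3) hold and let $m$ be bounded. Then $V$ is constant on $\cY\times E$ if and only if
\begin{itemize}
\item either $\lambda>0$ and $\sup_tS^i(t)=\infty$ a.s.\ for every $i$,
\item or $\lambda\le0$ and $\mu_1=\dots=\mu_d$.
\end{itemize}
In that case $V=\Lambda$, and $\Pi^*$ is optimal from every initial state.
\end{corollary}

The corollary is proved after the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: upper bounds.} This step uses only that $\lambda>0$ or $C>0$. On $\{\sigma=\infty\}$ no transaction is possible, so the growth rate is $\mu(y)$. On the whole space the upper growth rate is at most $\lambda$, by Corollary~\ref{cor:up}. If $\Lambda<\lambda$, then $\mu^*<\lambda\le0$. Proposition~\ref{prop:stop} then shows that trading stops, so the rate is at most $\mu^*$. This proves the inequality in i).

Since $\ln X_-(T)\le\ln|y|+\sum_{t\le T}\ell(t)$, Fatou's lemma and Lemma~\ref{lem:erg} iii) give, for every event $A$,
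\begin{equation}\label{eq:fatou}
\limsup_{T\to\infty}\frac1T\EE^z\big[1_A\ln X_-(T)\big]\le\EE^z\Big[1_A\limsup_{T\to\infty}\frac1T\ln X_-(T)\Big].
\end{equation}
In particular $V(y,z)\le\EE^z\Gamma$.

\emph{Step 2: construction of $\Pi^*$.} At a portfolio without good assets, $\Pi^*$ trades to equal proportions if $L(y)>C$ and waits otherwise. In case (b) it makes no other transactions, and the equality in i) is then clear.

Consider case (a). Let $n(z)$ be the least $n$ for which
\[
\sup_B\Big|\frac1n\sum_{t=1}^nP^t(z,B)-\vartheta(B)\Big|\le\frac14 .
\]
It is finite by (H1), and it is Borel because the supremum can be taken over a countable algebra. Put
\[
b(z)=4\,\EE^z\sum_{t=1}^{n(z)}(K+\ell(t)),\qquad M(z)=\max\{x_*,\exp(3b(z))\}.
\]
Let $\Pi^0$ and $\Psi$ correspond to this threshold. By the contraction principle there is a unique bounded Borel solution of
\begin{equation}\label{eq:H}
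H(y,z)=\max\Big\{\Psi(y,z),\ \tfrac12\,\EE^zH\big(y\zeta(1),Z(1)\big)\Big\},
\end{equation}
and $0\le\Psi\le H\le1$. Let $O=\{H>\Psi\}$. At a portfolio that contains a good asset, $\Pi^*$ waits on $O$ and acts as $\Pi^0$ outside $O$. In other words, it trades to $p^0(y,z)$ exactly when $|y|\ge M(z)$ and $H(y,z)=\Psi(y,z)$.

Every transaction of $\Pi^*$ leaves a positive amount in each asset. By the Markov property at $\sigma+1$, it remains to show that $\Pi^*$ has the growth rate $\lambda$ when $y$ contains a good asset. We assume this of $y$ in Steps 3 and 4.

\emph{Step 3: $H$ is infinitely often bounded away from zero.} By Proposition~\ref{prop:ref} ii), there are $x_1$ and a Borel set $B_1$ with $\vartheta(B_1)>0$ such that $\Psi\ge1/2$ on $\{|y|\ge x_1\}\times B_1$. For a good asset $i$, the time
\[
\tau_i=\inf\{t:\ Z(t)\in B_1,\ S^i(t)\ge x_1\}
\]
is a.s.\ finite. By \eqref{eq:H}, $2^{-t}H(yS(t),Z(t))$ is a bounded supermartingale. Optional stopping shows that, whenever $y^i\ge1$ for some good $i$,
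\[
H(y,z)\ge H_0(z):=\tfrac12\min_{j\text{ good}}\EE^z2^{-\tau_j}>0 .
\]
Choose $\varepsilon_0>0$ such that $B=\{H_0\ge\varepsilon_0\}$ has $\vartheta(B)\ge3/4$. Then $H\ge\varepsilon_0$ on
\[
\cG=\{(y,z):\ z\in B,\ y^i\ge1\text{ for some good }i\}.
\]
We claim that under $\Pi^*$ the state $(Y_-(t),Z(t))$ visits $\cG$ infinitely often, almost surely.

If there are finitely many transactions, then eventually $Y^i_-(t)$ is a fixed positive multiple of $S^i(t)$ for a recovering asset $i$, and the claim holds.

Now suppose that a transaction takes place at time $0$ in a state $(y,z)$, so that $|y|\ge M(z)$. By Markov's inequality, the event $\sum_{t\le n(z)}(K+\ell(t))\le b(z)$ has probability at least $3/4$. On this event $X_-(s)\ge|y|\exp(-b(z))$ for $s\le n(z)$. Let $1\le t\le n(z)$, and apply \eqref{eq:floor} at the last transaction time $s<t$. For every $i$ this gives
\[
Y^i_-(t)\ge\sqrt{X_-(s)}\,\exp(-b(z))\ge\sqrt{|y|}\,\exp(-3b(z)/2)\ge1 .
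\]
By the choice of $n(z)$, the factor process visits $B$ at one of the times $1,\dots,n(z)$ with probability at least $1/2$. So at each transaction, the conditional probability of a later visit to $\cG$ is at least $1/4$. By L\'evy's zero-one law, on the event of infinitely many transactions there is a.s.\ a visit to $\cG$ after any given time. This proves the claim.

\emph{Step 4: wealth tends to infinity.} Let $\mathcal H_t=H(Y_-(t),Z(t))$ under $\Pi^*$. If the state at $t$ lies in $O$, then \eqref{eq:H} gives $\EE^z[\mathcal H_{t+1}\mid\cF_t]=2\mathcal H_t$. If it lies outside $O$, then $\Pi^*$ acts as $\Pi^0$, for which $\Psi$ is harmonic. In that case
\[
\EE^z[\mathcal H_{t+1}\mid\cF_t]\ge\Psi(Y_-(t),Z(t))=\mathcal H_t .
\]
Hence $(\mathcal H_t)$ is a bounded submartingale, and
\[
\EE^z\sum_t\mathcal H_t\,1_O(Y_-(t),Z(t))\le1 .
\]
By Step 3 its limit is at least $\varepsilon_0$. Consequently $O$ is visited only finitely often.

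Fix $s$, and let $\Pi^s$ follow $\Pi^*$ before time $s$ and $\Pi^0$ from then on. Along $\Pi^s$, the process $\Psi(Y_-(t),Z(t))$, $t\ge s$, is the conditional probability given $\cF_t$ that wealth tends to infinity. It therefore converges to the indicator of that event. On the event that $\Pi^*$ avoids $O$ from time $s$ on, the two strategies coincide, and this process equals $\mathcal H_t$, whose limit is positive. So wealth tends to infinity there, and by Proposition~\ref{prop:ref} i) its growth rate is $\lambda$. Taking the union over $s$ completes the proof of i).

\emph{Step 5: expectations.} For $\varepsilon>0$, let $\Pi_\varepsilon$ be the same as $\Pi^*$, except that a portfolio without good assets is traded only when $L\ge C+\varepsilon$. By Lemma~\ref{lem:e}, this transaction preserves at least the fraction $\kappa\varepsilon/(C+\varepsilon)$ of wealth. Hence, under $\Pi_\varepsilon$,
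\[
|\ln X_-(T)|\le\mathrm{const}+\sum_{t\le T}(K+\ell(t)),
\]
and $\frac1T\ln X_-(T)$ is uniformly integrable by Lemma~\ref{lem:erg} iii).

Under the hypothesis of iii), $\Pi^*$ coincides with $\Pi_\varepsilon$ for small $\varepsilon$. So i) implies iii), and also ii) for such $y$. For any other $y$, let $\sigma_\varepsilon=\inf\{t:L(yS(t))\ge C+\varepsilon\}$. Then
\[
J^{y,z}(\Pi_\varepsilon)=\Lambda\,\PP^z\{\sigma_\varepsilon<\infty\}+\mu(y)\,\PP^z\{\sigma_\varepsilon=\infty\}.
\]
The events $\{\sigma_\varepsilon<\infty\}$ increase to $\{\sigma<\infty\}$ as $\varepsilon\downarrow0$. Together with Step 1 this proves ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
In either of the two situations all assets are good, by Lemma~\ref{lem:rec}, and Theorem~\ref{thm:main} iii) applies.

Conversely, we always have $V(y,z)\to\Lambda$ as $|y|\to\infty$. For $\lambda>0$ this follows from Proposition~\ref{prop:ref} and Step 1, and for $\lambda\le0$ from the theorem. So a constant value must equal $\Lambda$. If neither situation occurs, some asset $i$ has $\sup_tS^i(t)<\infty$ a.s.\ and $\mu_i<\Lambda$. For $y=\varepsilon\uv_i$ with $\varepsilon$ small we then have $\PP^z\{\sigma=\infty\}>0$. By Step 1, $V(y,z)\le\EE^z\Gamma<\Lambda$.
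\end{proof}

We turn to markets in which growth is possible but no asset is recovering. In the markets below, an investor who holds a large amount of stock can always reduce the risk of being trapped by selling some of it. Yet growth requires large holdings of stock. The returns are i.i.d., so we drop $z$ from the notation.

\begin{theorem}\label{thm:non}
Let $C>0$. Assume that the returns are i.i.d., $\EE\ell(1)<\infty$, $\zeta^1\equiv1$, and
\[
\mu_i<0\text{ for all }i\ge2,\qquad\EE\zeta^j(1)>1\text{ for some }j,\qquad\PP\{\zeta^i(1)<1\text{ for all }i\ge2\}>0 .
\]
Then $\lambda>0$. For every $y$ with $L(y)>C$ we have $0<V(y)<\lambda$, and no strategy attains $V(y)$.
\end{theorem}

\begin{proof}
\emph{Step 1: $\lambda>0$.} Choose $n$ with $\kappa^2\EE S^j(n)>1$. By Fatou's lemma applied to the difference quotient at $s=0$,
\[
g=\EE\ln\big(1-s+s\kappa^2S^j(n)\big)>0
\]
for some $s\in(0,1)$. Without the fee, an amount $s$ of one asset can be exchanged for $\kappa s$ of another. Start in cash, move the fraction $s$ to asset $j$, move it back after $n$ periods, and repeat. This gives $\bar a_{kn}\ge kg$, so $\lambda\ge g/n$.

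\emph{Step 2: the risk of being trapped.} Let
\[
\rho(y)=\inf_\Pi\PP\{\sup_tX_-(t)<\infty\}.
\]
This function is non-increasing in $y$, since a surplus can simply be held. We show that $\rho>0$.

Fix $q\in(0,1)$ with $p_1=\PP\{\zeta^i(1)\le q\text{ for all }i\ge2\}>0$. All prices are a.s.\ bounded, so for some $k$ they all stay below $q^{-k}$ with positive probability. Preceding such a path by $k$ periods in which $\zeta^i\le q$ for all $i\ge2$, we see that
\[
p_0=\PP\{S^i(t)\le1\text{ for all }i,t\}>0 .
\]
Given a strategy, let $\tau_0=0$ and let $\tau_1<\tau_2<\dots$ be its positive transaction times. Let $F_k$ be the event that either $\tau_k=\infty$, or no price exceeds its level at $\tau_k$ during $[\tau_k,\tau_{k+1}]$. Then $F_k\in\cF_{\tau_{k+1}}$ and $\PP(F_k\mid\cF_{\tau_k})\ge p_0$. Each transaction lowers wealth by at least $C$. So on $F_0\cap\dots\cap F_N$, where $N=\lfloor|y|/C\rfloor$, we have $\tau_{N+1}=\infty$ and wealth never exceeds $|y|$. Hence $\rho(y)\ge p_0^{N+1}>0$. By \eqref{eq:fatou} and Corollary~\ref{cor:up},
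\[
V(y)\le\lambda(1-\rho(y))<\lambda .
\]

\emph{Step 3: $V(y)>0$ if $L(y)>C$.} Let $\Pi^0$ be the reference strategy with $M=x_*$. By Proposition~\ref{prop:ref} we can fix $a>0$ such that $\Psi\ge1-p_1/2$ at all portfolios with wealth at least $a$. Trade to equal proportions at time $0$ and never touch the cash again. With positive probability the stocks are later worth at least $a$; from that moment manage them by $\Pi^0$. Wealth is bounded below by the cash and grows at the rate $\lambda$ with positive probability. By Fatou's lemma, $J>0$.

\emph{Step 4: the value of a second chance.} We claim that for each $w\in\cY$ there is a strategy $\Pi_w$ from $w+(a+1)\uv_1$ with wealth never below $1$ and
\begin{equation}\label{eq:second}
J(\Pi_w)>\lambda\big(1-p_1\rho(w)\big).
\end{equation}
Fix $\varepsilon>0$, and choose $x_2$ such that $\Psi\ge1-\varepsilon$ at all portfolios with wealth at least $x_2$. Choose a strategy from $w$ and a time $T_0$ such that its wealth reaches $x_2$ by $T_0$ with probability at least $1-\rho(w)-\varepsilon$. Follow this strategy, keeping $a+1$ in cash aside, until its wealth reaches $x_2$ or until $T_0$, whichever comes first. Then apply $\Pi^0$ to the whole portfolio except one unit of cash. The growth rate is $\lambda$ outside an event of probability at most
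\[
\varepsilon+(\rho(w)+\varepsilon)p_1/2 .
\]
For small $\varepsilon$ this is less than $p_1\rho(w)$, because $\rho(w)>0$. Fatou's lemma gives \eqref{eq:second}.

\emph{Step 5: every strategy with $J>0$ can be improved.} Let $J(\Pi)>0$, and choose $b$ with
\[
(1-\bc)(1-q)b\ge C+2(d+a+1).
\]
If $\sum_{i\ge2}Y^i(t)\le b$ a.s.\ for all $t$, then $X_-(T)\le|y|+b\sum_{t\le T}\exp\ell(t)$. Since $\ell(t)/t\to0$, \eqref{eq:fatou} would give $J(\Pi)\le0$. So there is a time $t$ at which $\sum_{i\ge2}Y^i(t)>b$ with positive probability.

Let $w$ be the vector $(Y^1(t),qY^2(t),\dots,qY^d(t))$ with its coordinates rounded up to integers. There is an event $A\in\cF_t$ of positive probability on which $\sum_{i\ge2}Y^i(t)>b$ and $w$ is constant. On $A$, by \eqref{eq:phi},
\[
\varphi\big(w+(a+1)\uv_1-Y(t)\big)\le-(1-\bc)(1-q)b+2(d+a+1)\le-C .
\]
Let $\Pi'$ agree with $\Pi$ before $t$ and outside $A$. On $A$, let it move to $w+(a+1)\uv_1$ at time $t$ and continue with $\Pi_w$, merging the transactions made at $t$.

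Under $\Pi$, on $A$, we have $Y_-(t+1)\le w$ with conditional probability at least $p_1$. Wealth then stays bounded with conditional probability at least $\rho(w)$. By \eqref{eq:fatou}, Corollary~\ref{cor:up} and \eqref{eq:second},
\begin{align*}
\limsup_T\frac1T\EE\big[1_A\ln X^\Pi_-(T)\big]&\le\PP(A)\,\lambda\big(1-p_1\rho(w)\big)\\
&<\PP(A)J(\Pi_w)=\liminf_T\frac1T\EE\big[1_A\ln X_-^{\Pi'}(T)\big].
\end{align*}
The two strategies agree outside $A$, and $\EE\ln X^\Pi_-(T)$ is finite for large $T$. Hence $J(\Pi')>J(\Pi)$. By Step 3, the value $V(y)$ is not attained.
\end{proof}

For example, take cash and one stock whose gross return is $3$ or $1/4$ with equal probabilities. This market satisfies the hypotheses of Theorem~\ref{thm:non}. It also satisfies (A1)--(A5) of \cite{PS}, since the factor and noise spaces are finite. Thus even the existence statement of that paper fails if (A6) is simply deleted.

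\begin{corollary}\label{cor:two}
Let $C>0$, $d=2$ and $\zeta^1\equiv1$. Let the returns $\zeta^2(t)$ be i.i.d.\ copies of $\zeta$ with $\EE|\ln\zeta|<\infty$, and let $L(y)>C$. The following are equivalent:
\begin{itemize}
\item[i)] there is an optimal strategy from $y$;
\item[ii)] condition (a) or (b) of Theorem~\ref{thm:main} holds;
\item[iii)] $\EE\zeta\le1$ or $\EE\ln\zeta\ge0$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that ii) implies i), and Theorem~\ref{thm:non} shows that i) implies iii). If $\EE\zeta\le1$, every fee-free wealth is a supermartingale, so $\lambda\le0$ and (b) holds. If $\EE\zeta>1$ and $\EE\ln\zeta\ge0$, the stock is recovering, and Step 1 of the last proof gives $\lambda>0$. So (a) holds.
\end{proof}

Consider a Black--Scholes market sampled at discrete times, with zero interest, drift $\alpha$, volatility $\nu>0$ and a positive fee. By the corollary, an investor who can pay the fee has no optimal strategy exactly when $0<\alpha<\nu^2/2$.

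\begin{remark}\label{rem:exc}
At the initial states excluded from Theorem~\ref{thm:main} iii), an optimal strategy may not exist. Take the market of Corollary~\ref{cor:two} with
\[
\zeta\le2,\qquad\PP\{\zeta\le1/2\}>0,\qquad\EE\zeta\le1,\qquad\EE[\ln(\zeta-1);\,\zeta>1]=-\infty .
\]
Then $\Lambda=0>\mu_2$. Let $y$ consist of stock only, with $L(y)=C$. By \eqref{eq:fatou}, an optimal strategy must have upper growth rate $\Gamma$ almost surely. It must therefore trade at time $1$ on $\{\zeta^2(1)>1\}$. Otherwise, with positive probability, the price falls by at least one half and never rises above the new level, so that no transaction is ever possible. But this transaction leaves wealth at most $C(\zeta^2(1)-1)/(1-\bc)$, which gives $J=-\infty$.
\end{remark}

\section{Extensions}\label{sec:ext}

Harris recurrence excludes some natural factor processes. One example is the whole past $Z(t)=(\dots,\zeta(t-1),\zeta(t))$, which makes any stationary ergodic sequence of returns Markovian. Such processes are covered when one asset has a positive growth rate.

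\begin{theorem}\label{thm:erg}
Instead of (H1) and (H2), assume that $\PP^\vartheta$ is stationary and ergodic, that $\vartheta(m)<\infty$, and that $\mu^*>0$. Call asset $i$ good if $\mu_i>0$. Then there is an absorbing Borel set $E_0$ with $\vartheta(E_0)=1$ such that the conclusions of Theorem~\ref{thm:main} hold for all $(y,z)\in\cY\times E_0$.
\end{theorem}

\begin{proof}
We have $\lambda\ge\mu^*>0$, so we follow the proof of case (a). It uses (H1) and (H2) in two ways.

The first is through Lemma~\ref{lem:erg}. The convergence in (H2) holds for $\vartheta$-almost every $z$ by Hopf's ergodic theorem for Markov operators \cite{Krengel}. For each $f$, the statement of Lemma~\ref{lem:erg} ii) holds for almost every $z$ by Birkhoff's theorem. Only countably many functions $f$ are needed, since $\delta$ can be taken from a countable set. Every Borel set $E'$ of full measure contains the absorbing Borel set
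\[
\{z:\ \PP^z\{Z(t)\in E'\text{ for all }t\ge0\}=1\},
\]
which also has full measure. Passing to an absorbing subset does not change the functions already constructed. So we may restrict the state space, each time it is needed, to make these statements hold at all of its points. The times $\tau_i$ of Step 3 are then finite, because $S^i(t)\to\infty$ and $B_1$ is visited infinitely often.

The second use is in the choice of $M$ and in the proof that $\cG$ is visited infinitely often. We now take the constant threshold $M=\max\{x_*,\exp(2K)\}$. By \eqref{eq:floor}, each transaction in Steps 3 and 4 leaves at least $1$ in every asset. Let $i$ be a good asset held at time $0$, and call $t$ a record time if $S^i(t)=\max_{s\le t}S^i(s)$. Then $Y^i_-(t)\ge1$ at all sufficiently large record times.

Choose an integer $k$ with $\EE^\vartheta[\ell(1);\,\ell(1)>k]\le\mu_j/2$ for all good $j$. If $N_T$ is the number of record times in $[1,T]$, then
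\[
\ln S^i(T)\le kN_T+\sum_{t\le T}\ell(t)1_{\ell(t)>k}.
\]
So the record times have lower density at least $\mu_i/(2k)$. Choose $\varepsilon_0$ in Step 3 so small that $\vartheta(E\setminus B)<\mu_j/(2k)$ for all good $j$. Then $Z(t)\in B$ at infinitely many record times, and $\cG$ is visited infinitely often. The rest of the proof is unchanged.
\end{proof}

The comparison argument of \cite{PS} for other cost structures also carries over. Suppose that the cost of a transaction lies between its proportional cost and that cost plus $C$, as the maximum of the two does. If a surplus may be discarded, then $\Pi^*$ remains admissible, and Corollary~\ref{cor:up} still bounds all growth rates by $\lambda$. Hence, in case (a), $\Pi^*$ is optimal both pathwise and in expectation from the initial states of Theorem~\ref{thm:main} iii).

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
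For $f,g\in\cC$ and $\alpha,\beta\in(0,1]$ we have
\begin{equation}\label{eq:contr}
\|\cT_\beta f-\cT_\alpha g\|\le P\|\beta f-\alpha g\| .
\end{equation}
Since $\|\cT_\beta0\|\le m$, it follows that $\|\cT^{n+1}_\beta0-\cT^n_\beta0\|\le\beta^nP^nm$. For $\beta<1$ these bounds are summable, because $P^nm\le(n+1)m^*$. So $\cT^n_\beta0$ converges, uniformly in $\pi$, to a function $v_\beta$ with
\[
\|v_\beta-\cT^n_\beta0\|\le\sum_{t\ge n}\beta^tP^tm .
\]
This estimate shows that $v_\beta\in\cC$ and, together with \eqref{eq:contr}, that $v_\beta=\cT_\beta v_\beta$.

Let $\omega(\pi,\pi')=\max_{\pi''}|\ln\te(\pi,\pi'')-\ln\te(\pi',\pi'')|$. This function is continuous, is at most $K$, and vanishes on the diagonal. The definition of $\cT_\beta$ gives
\[
|\cT_\beta f(\pi,z)-\cT_\beta f(\pi',z)|\le\omega(\pi,\pi'),
\]
and i) follows. Further, $|G_\beta(\pi_-,\pi,z)-G_\beta(\pi_-,\pi',z)|$ is at most
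\[
\max_{\pi''}|\ln\te(\pi'',\pi)-\ln\te(\pi'',\pi')|+|h(\pi,z)-h(\pi',z)|+\EE^z\omega\big(\pi\diamond\zeta(1),\pi'\diamond\zeta(1)\big).
\]
This bound does not depend on $\beta$ or $\pi_-$. It is continuous in $(\pi,\pi')$ and vanishes on the diagonal, which proves ii).

Let $0<\alpha<\beta\le1$. By \eqref{eq:contr}, the bound $\|\cT^n_\beta0\|\le\sum_{t<n}\beta^tP^tm$, and induction on $n$,
\[
\|\cT^n_\beta0-\cT^n_\alpha0\|\le\sum_{t<n}(\beta^t-\alpha^t)P^tm .
\]
With $\beta=1$ this gives the first part of iii). For $\beta<1$, letting $n\to\infty$ yields
\[
|G_\beta-G_\alpha|\le P\|\beta v_\beta-\alpha v_\alpha\|\le\sum_{t\ge1}(\beta^t-\alpha^t)P^tm\le(\beta-\alpha)\sum_{t\ge1}t\beta^{t-1}P^tm .
\]
Since $t\beta^{t-1}\le(1-\beta)\sum_{s\ge t}s\beta^{s-1}$, the last sum is at most
\[
(1-\beta)\,m^*\sum_{s\ge1}s(s+1)\beta^{s-1}=\frac{2m^*}{(1-\beta)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
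Let $D_t=U(t+n)-U(t)$ and $\Xi_t=\sum_{j=1}^n(K+\ell(t+j))$, so that $|D_t|\le\Xi_t=\Xi_0\circ\theta^t$. We have
\[
\sum_{t<T}D_t=\sum_{j<n}\big(U(T+j)-U(j)\big),
\]
so $\frac1n\sum_{t<T}D_t$ differs from $U(T)$ by at most $\Xi_0+\Xi_T$.

Choose an integer $k$ with $\EE^\vartheta[\Xi_0;\,\Xi_0>k]\le\delta/4$. Put
\[
g(z)=\EE^z[\Xi_0;\,\Xi_0>k],\qquad \xi_t=D_t1_{\Xi_t\le k}-\EE[D_t1_{\Xi_t\le k}\mid\cF_t].
\]
The quantity to be estimated is at most
\[
\Big\{\Xi_0+\Xi_T+\sum_{t<T}\big(\Xi_t1_{\Xi_t>k}+g(Z(t))\big)\Big\}+\frac1n\Big|\sum_{t<T}\xi_t\Big| .
\]
The expression in braces does not depend on $U$. By the ergodic theorem, its ratio to $T$ converges a.s.\ to a limit not exceeding $\delta/2$. So there is $b_1$ such that, with probability at least $1-\eta/2$, it is at most $b_1+3\delta T/4$ for all $T$.

Along each residue class modulo $n$, the variables $\xi_t$ are martingale differences bounded by $2k$. Azuma's inequality gives
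\[
\PP\Big\{\frac1n\Big|\sum_{t<T}\xi_t\Big|>\frac{\delta T}4\Big\}\le2n\exp\Big(-\frac{\delta^2T}{128k^2}\Big).
\]
Choose $T_0$ such that the sum of these bounds over $T\ge T_0$ is at most $\eta/2$. The lemma then holds with $b=b_1+2kT_0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AST} Akian M, Sulem A, Taksar MI (2001) Dynamic optimization of long-term growth rate for a portfolio with transaction costs and logarithmic utility. Math. Finance 11: 153--188
\bibitem{AC} Algoet PH, Cover TM (1988) Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. Ann. Probab. 16: 876--898
\bibitem{AMS} Altarovici A, Muhle-Karbe J, Soner HM (2015) Asymptotics for fixed transaction costs. Finance Stoch. 19: 363--414
\bibitem{BET} Bahsoun W, Evstigneev IV, Taksar MI (2009) Growth-optimal investments and numeraire portfolios under transaction costs: an analysis based on the von Neumann--Gale model. arXiv:0909.4730
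\bibitem{BC} Belak C, Christensen S (2019) Utility maximisation in a factor model with constant and proportional transaction costs. Finance Stoch. 23: 29--96
\bibitem{BS} Bertsekas DP, Shreve SE (1978) Stochastic Optimal Control: The Discrete Time Case. Academic Press
\bibitem{BP} Brown LD, Purves R (1973) Measurable selections of extrema. Ann. Statist. 1: 902--912
\bibitem{CIL} Christensen S, Irle A, Ludwig A (2016) Optimal portfolio selection under vanishing fixed transaction costs. arXiv:1611.01280
\bibitem{DS} Dubins LE, Savage LJ (1965) How to Gamble If You Must. McGraw-Hill
\bibitem{GV} Gy\"orfi L, Vajda I (2008) Growth optimal investment with transaction costs. In: Algorithmic Learning Theory, Lecture Notes in Comput. Sci. 5254, Springer: 108--122
\bibitem{JS} Jelito D, Stettner \L\ (2026) Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log L\'evy asset prices. arXiv:2608.18676
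\bibitem{Kelly} Kelly JL (1956) A new interpretation of information rate. Bell System Tech. J. 35: 917--926
\bibitem{Kesten} Kesten H (1975) Sums of stationary sequences cannot grow slower than linearly. Proc. Amer. Math. Soc. 49: 205--211
\bibitem{Krengel} Krengel U (1985) Ergodic Theorems. de Gruyter
\bibitem{MN} Mertens JF, Neyman A (1981) Stochastic games. Internat. J. Game Theory 10: 53--66
\bibitem{MT} Meyn SP, Tweedie RL (1993) Markov Chains and Stochastic Stability. Springer
\bibitem{MP} Morton AJ, Pliska SR (1995) Optimal portfolio management with fixed transaction costs. Math. Finance 5: 337--356
\bibitem{Orn} Ornstein D (1969) On the existence of stationary optimal strategies. Proc. Amer. Math. Soc. 20: 563--569
\bibitem{PS07} Palczewski J, Stettner \L\ (2007) Maximization of the portfolio growth rate under fixed and proportional transaction costs. Commun. Inf. Syst. 7: 31--58
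\bibitem{PS} Palczewski J, Stettner \L\ (2008) Growth-optimal portfolios under transaction costs. Appl. Math. (Warsaw) 35: 1--31. Assumptions are labelled as in arXiv:0707.3198
\bibitem{PiS} Pitera M, Stettner \L\ (2023) Discrete-time risk sensitive portfolio optimization with proportional transaction costs. Math. Finance 33. Lemmas are numbered as in arXiv:2201.02828
\bibitem{TKA} Taksar M, Klass MJ, Assaf D (1988) A diffusion model for optimal portfolio selection in the presence of brokerage fees. Math. Oper. Res. 13: 277--294
\end{thebibliography}

\end{document}
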